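# RETHINKING THE CONSTANT PHASE: STOCHASTIC GRADIENTS SAMPLE LIPSCHITZ EXP-CONCAVE POSTERIORS IN POLYLOGARITHMICALLY MANY PASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A "constant and cut" learning rate schedule lets SGD equilibrate at one noise level and then lowers that level. On quadratics whose gradient noise is shaped like the Hessian, this is nearly optimal at a known horizon, but many earlier iterates lose almost a factor of the condition number. The cause is that SGD's equilibrium has the wrong shape. We ask how many stochastic gradients are needed to reach the right one, the Gibbs distribution $\pi_n\propto e^{-nf}$.

We show that $\widetilde O(n)$ suffice, for every convex $f$ on a bounded domain whose stochastic gradients are bounded and have second moments dominated by the Bregman divergence of $f$. The method is heavy ball with one sample per step and a random scalar learning rate. The bound needs no smoothness, involves neither the dimension nor a condition number, and is polylogarithmic in the target KL accuracy. Its dependence on $n$ is optimal up to logarithms. In particular, the posterior of $n$ losses that are $\alpha$-exp-concave and $G$-Lipschitz on a ball of diameter $D$ can be sampled from a cold start in $\widetilde O(1+1/\alpha+GD)$ expected passes over the data, with $O(d)$ work per gradient.

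Under the same assumptions, cutting the temperature geometrically removes the condition number from the leading error term of every iterate. No learning rate rule for plain projected SGD can do this, even for the final iterate in two dimensions.

## 1 INTRODUCTION

Large models are commonly trained by holding the learning rate constant for a while and then cutting it. Ge et al. (2018) explain the success of this practice on a quadratic with Hessian $\mathbf H$, condition number $\kappa$ and noise covariance $\sigma^2\mathbf H$. With a known horizon $T$, cutting comes within logarithmic factors of the statistical rate $\sigma^2d/T$, while polynomial decay loses a factor of $\kappa$. Without a horizon, every stable schedule loses a factor of order $\kappa/\log\kappa$ infinitely often. They leave open whether anything similar holds beyond quadratics.

Their results can be read as statements about the constant phase. With a small constant learning rate $\eta$, SGD settles at variance about $\eta\sigma^2/2$ in every direction. Statistical accuracy calls for variance inversely proportional to curvature. A distribution that has this shape, and is defined for any convex function, is
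$$\pi_n(dw)\propto e^{-nf(w)}\,dw .$$
Its excess risk is $O(d/n)$ regardless of conditioning. When $f$ is the average of $n$ negative log-likelihoods, it is the Bayesian posterior under a uniform prior.

Can a constant phase, at SGD's cost per step, equilibrate to $\pi_n$ using only as many samples as are statistically necessary? This asks for much more than a small excess risk: the law of the iterate must be right in all directions at once. The general high-accuracy guarantees for stochastic samplers need about $n^2$ queries, because the noise in the gradient of $nf$ has variance of order $n^2$.

Our main contribution is that $\widetilde O(n)$ queries suffice when the noise is dominated by curvature, in a sense that extends the model of Ge et al. to non-quadratic functions (Assumption 1 with $\tau=0$). The method never estimates the Hessian or the noise covariance. A scalar random learning rate supplies friction in the directions where there is noise, and in the matching amount.

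For bounded stochastic gradients on a bounded domain, under this noise condition, we show the following.

- **Schedules alone do not go beyond quadratics.** There is a smooth, strongly convex problem in two dimensions on which projected SGD has error $\Omega(1/\sqrt T)$, for all nonnegative learning rates and all averaging schemes (Theorem 1).
- **A constant phase can sample in near-optimal time.** Each phase of $\widetilde O(n)$ expected steps contracts the KL divergence to $\pi_n$ by a constant factor, up to a negligible additive term (Theorems 2 and 3). Any method needs $\Omega(n)$ queries (Theorem 5).
- **Cutting the temperature controls every iterate.** The leading error term is $O(d/t)$, with no horizon, logarithm or condition number (Theorem 6).

**Paper organization**: Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 compares learning rate schedules with the new constant phase. Section 5 treats the infinite horizon, and Section 6 concludes. Proofs are in the appendices.

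## 2 RELATED WORK

We discuss guarantees first, and then the algorithms that our method draws on.

**Related efforts in theory:** The least squares analysis of Ge et al. (2018) is developed further in Ge et al. (2019). For exp-concave optimization, Online Newton Step (Hazan et al., 2007) and its faster variants (Wang et al., 2025) obtain the rate $d\log T/T$ by maintaining a $d\times d$ matrix.

For sampling, Gopi et al. (2022) handle averages of Lipschitz convex losses with a strongly convex regularizer. In our scaling, with regularizer $\|w\|^2/2s^2$, they use $\widetilde O(n^2G^2s^2)$ stochastic value queries. Chen et al. (2026) obtain high accuracy from light-tailed stochastic gradients, at a cost that grows with the gradient variance. Ou & Wang (2026) give tight bounds for bounded variance in fixed dimension. For smooth, strongly convex finite sums, Lee et al. (2021) use $\widetilde O(n+\kappa\max\{d,\sqrt{nd}\})$ queries. General log-concave samplers (Lovász & Vempala, 2007) use polynomially many passes in $d$. To our knowledge, all earlier bounds for Lipschitz exp-concave posteriors need, in the worst case, a number of passes polynomial in $n$ or $d$.

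Our proof belongs to the theory of hypocoercivity; see Cao et al. (2023) and Lu & Wang (2022) for $L^2$ rates under convexity. Testing the velocity against the optimal transport displacement is an idea of Lu (2026), who used it for underdamped Langevin dynamics. Monmarché & Wang (2026) and Mitra et al. (2026) prove related entropy estimates for randomized Hamiltonian Monte Carlo. Those three works concern continuous dynamics with exact gradients. What we add is a discrete entropy balance in which the Bregman divergence pays for the gradient noise.

**Efforts in practice:** Welling & Teh (2011) introduced stochastic gradient Langevin dynamics. Ahn et al. (2012) and Mandt et al. (2017) correct the shape of SGD's stationary law by preconditioning, under Gaussian approximations. Chen et al. (2014) offset gradient noise with friction. Piecewise deterministic samplers stay exact under subsampling (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Our small velocity jumps along the gradient are close in spirit to those of Monmarché et al. (2022). Exponentially distributed step lengths are used in nonsmooth optimization by Zhang & Cutkosky (2024).

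## 3 PROBLEM SETUP

**Notation**: Norms are Euclidean, $r_+=\max\{r,0\}$, and $\lesssim$ hides a universal constant. We identify measures with their densities. We write $H(p\|m)=\mathbb E_p\log(dp/dm)$, also when $m$ is a finite measure that is not normalized. $W_2$ is the quadratic Wasserstein distance.

Let $K\subset\mathbb R^d$ be a convex body with piecewise smooth boundary and diameter $D$. Let $f:K\to\mathbb R$ be convex, with minimum value $f^*$. A query at $w$ returns a fresh random vector $g$ whose mean is a subgradient $\nabla f(w)$. Write
$$D_f(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle .$$

**Assumption 1.** *For all $w,u\in K$, the answer $g$ at $w$ satisfies $\|g\|\le G$ almost surely, and*
$$\mathbb E\langle g,w-u\rangle^2\le V\,D_f(u,w)+\tau^2\|w-u\|^2 .$$

Our main interest is $\tau=0$. There are three basic examples.

1. *Noisy quadratics.* Suppose $f$ is quadratic, its unconstrained minimizer lies in $K$, and the noise is bounded with covariance $\sigma^2\mathbf H$. By Cauchy–Schwarz we may take $\tau=0$ and $V=2\sigma^2+4\max_K(f-f^*)$.
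2. *Exp-concave losses.* Suppose $g$ is a subgradient, of norm at most $G$, of a random loss $F$ with $e^{-\alpha F}$ concave. Put $\lambda=\min\{\alpha,1/(GD)\}$ and $Z=\langle g,w-u\rangle$. Concavity of $e^{-\lambda F}$ gives $\lambda(F(w)-F(u))\le\log(1+\lambda Z)\le\lambda Z-\lambda^2Z^2/4$, as in Hazan et al. (2007). So we may take $\tau=0$ and $V=4\max\{1/\alpha,GD\}$.
3. *Arbitrary Lipschitz convex losses.* Take $V=0$ and $\tau^2=\sup_w\|\mathbb Egg^\top\|_{\rm op}\le G^2$.

For real $n>0$, let $\pi_n\propto e^{-nf}$ on $K$. We call $s$ a *transport scale* of $\pi_n$ if
$$W_2^2(\nu,\pi_n)\le2s^2H(\nu\|\pi_n)\quad\text{for all }\nu. \tag{1}$$
Every log-concave law on a set of diameter $D$ satisfies a log-Sobolev inequality with constant $O(D^2)$ (see Milman, 2010). Hence $s=C_0D$ is always valid for a universal $C_0$ (Otto & Villani, 2000). If $f$ is $\mu$-strongly convex, then $s=(n\mu)^{-1/2}$ is also valid.

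Let $\Theta_t(w,v)$ denote motion at velocity $v$ for time $t$, with mirror reflection at $\partial K$. For almost every starting point this flow is defined for all times and has finitely many reflections in bounded time. It preserves $\|v\|$ and Lebesgue measure (Cornfeld et al., 1982, Chapter 6). It needs no oracle calls.

We count exact real operations, including elementary functions and standard random draws. On a ball, $\Theta_t$ costs $O(d)$ operations, since successive chords are rotations of one another in a fixed plane. On a box it also costs $O(d)$, since the coordinates decouple.

## 4 COMPARISON BETWEEN LEARNING RATE SCHEDULES AND CONSTANT TEMPERATURE PHASES

### 4.1 SUBOPTIMALITY OF ALL LEARNING RATE SCHEDULES

We begin by showing that plain SGD has to be modified.

**Theorem 1.** *For every $T\ge1$ there are a two-dimensional problem and a starting point with the following properties.*

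- *The function $f$ is $O(1)$-smooth and $\frac1{8\sqrt T}$-strongly convex, and $\mathrm{Cov}(g)\preceq64\nabla^2f(w)$ at every $w\in K$.*
- *Assumption 1 holds with $\tau=0$ and with $V,G,D$ bounded by universal constants.*
- *For all learning rates $\eta_t\ge0$ and all realizations of the noise, every convex combination $\bar w$ of the projected SGD iterates $w_0,\dots,w_T$ satisfies $f(\bar w)-f^*\ge\frac1{10\sqrt T}$.*

The bound holds path by path, so it also covers learning rates chosen with a validation set. Since $\kappa=\Theta(\sqrt T)$, the error is of order $\kappa/T$. The factor that cutting removes on quadratics therefore returns in full.

### 4.2 NEAR OPTIMALITY OF A CONSTANT TEMPERATURE PHASE

A phase has an inverse temperature $n$, a mean length $N\ge2$ and a precision parameter $\ell\ge1$. Set
$$\gamma=\frac1N,\qquad k=8\ell,\qquad c=\frac1{8G\sqrt\ell},\qquad h=\frac{(1-\gamma)c}{n},\qquad \psi(r)=r_++\frac{e^{-kr_+}}k .$$

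**One phase, started at $w$.** Draw $v\sim\mathcal N(0,I)$ and repeat the following steps.

1. *Move.* Draw $E\sim\mathrm{Exp}(1)$ and set $(w,v)\leftarrow\Theta_{hE}(w,v)$.
2. *Stop.* With probability $\gamma$, return $w$.
3. *Kick.* Query $g$ at $w$. Draw a learning rate $a>0$ with
$$\Pr(a>t)=\exp\Big(-\int_0^t\psi\big(1-c\langle g,v-zcg\rangle\big)\,dz\Big),$$
and set $v\leftarrow v-acg$.

The variable $a$ is the minimum of two independent clocks, one for each summand of $\psi$. Both cumulative hazards invert in closed form. A kick therefore costs $O(d)$ operations, and the state consists of two vectors.

For intuition, when $c\langle g,v\rangle$ is small, $a$ is nearly exponential with mean $1+c\langle g,v\rangle$. The kick then contains the friction $-c^2gg^\top v$ and has second moment about $2c^2gg^\top$. These two effects balance for a standard Gaussian velocity, whatever the law of $g$.

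**Theorem 2.** *Suppose Assumption 1 holds and $N\ge\max\{2,nV,nGD\}$. If a phase starts from a law $\nu_0$ with $H(\nu_0\|\pi_n)<\infty$, then its output law $\nu$ satisfies*
$$\frac54H(\nu\|\pi_n)\le H(\nu_0\|\pi_n)+\Big(\frac{16n^2G^2\ell}{N^2}+\frac{n^2\tau^2}{8N}\Big)W_2^2(\nu,\pi_n)+\frac{Ne^{-\ell}}8 .$$

Combining this with (1) gives our main result.

**Theorem 3.** *Suppose Assumption 1 holds, $s$ is a transport scale of $\pi_n$, and $\epsilon\in(0,1)$. Put*
$$M=\max\{2,nV,nGD,4n^2\tau^2s^2\},\qquad \ell=2\log\frac{2(M+32nGs)}\epsilon,\qquad N=M+32nGs\sqrt\ell .$$
*Run $J=\lceil9\log(2+2nGD/\epsilon)\rceil$ phases, starting from the uniform law on $K$. The output law $\nu$ satisfies $H(\nu\|\pi_n)\le\epsilon$, and the expected number of queries is at most $JN$.*

*In particular, for $\tau=0$ and $s=C_0D$, the expected number of queries is*
$$O\Big(\big(1+nV+nGD\sqrt\Lambda\big)\Lambda\Big),\qquad \Lambda=\log\Big(2+\frac{n(V+GD)}\epsilon\Big).$$

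Querying a uniformly random loss and using Example 2 gives the following.

**Corollary 4.** *Let $F_1,\dots,F_n$ be $\alpha$-exp-concave, with subgradients bounded by $G$, on a ball or box of diameter $D$. The law proportional to $\exp(-\sum_iF_i)$ can be sampled to KL error $\epsilon$ with an expected*
$$n\cdot O\Big(\big(1+1/\alpha+GD\sqrt\Lambda\big)\Lambda\Big),\qquad\Lambda=\log\Big(2+\frac{n(1/\alpha+GD)}\epsilon\Big),$$
*steps. Each step uses at most one subgradient of one loss and $O(d)$ further operations.*

For arbitrary Lipschitz convex losses (Example 3), Theorem 3 gives $\widetilde O(1+nGD+n^2\tau^2D^2)$ queries. Thus even without curvature, the quadratic term involves only the operator norm of $\mathbb Egg^\top$, which can be $d$ times smaller than $G^2$.

The linear dependence on $n$ cannot be improved in our oracle model.

**Theorem 5.** *Let $n\ge16$ and $K=[-1,1]$. Suppose an algorithm samples $\pi_n$ within total variation $1/10$ on every problem that satisfies Assumption 1 with $G=2$, $V=8$ and $\tau=0$. Then it makes at least $n/17$ queries in expectation on one of these problems.*

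## 5 INFINITE HORIZON SETTING

We now cut the temperature $1/n$ after each phase. Suppose $f$ is $\mu$-strongly convex for a known $\mu\ge0$, where $\mu=0$ is allowed. Put $B=V+GD$, and for $m=0,1,\dots$ let
$$n_m=\frac{1.02^m}B,\qquad s_m=\min\Big\{\frac D{\sqrt d},\frac1{\sqrt{n_m\mu}}\Big\},$$
$$\ell_m=2\log(35n_mB),\qquad N_m=\big\lceil2n_mB+32n_mGs_m\sqrt{\ell_m}\big\rceil .$$

Start from the uniform law on $K$. Stage $m$ lasts $5N_m$ steps. It first waits for a number of steps drawn uniformly from $\{0,\dots,N_m-1\}$. It then runs one phase with parameters $(n_m,N_m,\ell_m)$, one move per step, with the geometric number of moves conditioned to be at most $4N_m$. It waits for the remaining steps. The waiting only serves to give a bound at every deterministic time.

Let $w_t$ be the position at step $t$. Step $t$ makes at most one query, and makes it at $w_t$.

**Theorem 6.** *Under Assumption 1 with $\tau=0$, for every $t\ge1$,*
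$$\mathbb Ef(w_t)-f^*\lesssim\frac{(V+GD)\,d}t+\min\Big\{\frac{GD\sqrt{d\log 2t}}t,\ \frac{G^2d\log2t}{\mu t^2}\Big\}.$$

Consider a noisy quadratic with bounded noise, and suppose we are given a ball containing its minimizer that is small enough for $V+GD\lesssim\sigma^2$. Then
$$\limsup_{t\to\infty}\frac{\mathbb Ef(w_t)-f^*}{\sigma^2d/t}\lesssim1 .$$
For unconstrained SGD with any stable schedule, the worst-case value of this limit is $\Omega(\kappa/\log\kappa)$ (Ge et al., 2018, Theorem 5). On the instance of Theorem 1, Theorem 6 gives error $O(1/T)$ at time $T$.

## 6 CONCLUSIONS AND DISCUSSION

When bounded gradient noise is dominated by curvature, one-sample steps can produce the whole Gibbs distribution at nearly the statistical cost. Quadratics are special for plain SGD, but the advantage of equilibrating and cutting survives once momentum and a suitable random learning rate are added.

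**Which assumptions could be relaxed?** We use bounded gradients, a bounded domain and known constants. The constant $V$ can be large: for logistic regression, the bound from exp-concavity is exponential in the largest logit. Assumption 1 compares pairs of points, and we do not know whether the pointwise condition $\mathrm{Cov}(g)\preceq\sigma^2\nabla^2f(w)$ alone gives the same cold-start rate. Theorem 5 settles only the dependence on $n$, up to logarithms.

## A PROOFS OF RESULTS IN SECTION 4.1

*Proof of Theorem 1.* Write $w=(x,y)$, and let $\mu=1/(8\sqrt T)$ and $Q(w)=x+y^2/24$. Define
$$K=\{|y|\le x-1,\ Q\le2\},\qquad f=\frac\mu2x^2+\frac{y^2}x+y^2,\qquad g=\nabla f+8\xi\Big(-\frac y{12},1\Big),$$
where $\xi$ is a uniform sign. Start at $w_0=(2,0)$. On $K$ we have $1\le x\le2$, $|y|\le1$ and $|y|/x\le1/2$. The minimizer is $(1,0)$, and $f-f^*\ge\mu(x-1)$.

*The assumptions.* For a displacement $(p,q)$, put $m=q-yp/x$. The Hessian form is $\mu p^2+2m^2/x+2q^2$, which gives smoothness and strong convexity. Since
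$$q-\frac{yp}{12}=\Big(1-\frac x{12}\Big)q+\frac x{12}m,$$
the noise variance in direction $(p,q)$ is at most $64(q^2+m^2)$. This is at most 64 times the Hessian form.

For $u=w+(p,q)\in K$, direct computation gives
$$D_f(u,w)=\frac\mu2p^2+\frac{m^2}{x+p}+q^2,\qquad\langle\nabla f(w),u-w\rangle=\mu xp+\frac yx(q+m)+2yq .$$
Hence $\langle g,u-w\rangle^2\lesssim\mu^2p^2+m^2+q^2\lesssim D_f(u,w)$. The two coordinates of $g$ satisfy $|g_1|\le1$ and $5\le|g_2|\le11$.

*A gradient step barely lowers $Q$.* The noise is orthogonal to $\nabla Q=(1,y/12)$, so
$$\langle\nabla Q,g\rangle=\mu x-\frac{y^2}{x^2}\Big(1-\frac{x+x^2}6\Big)\le2\mu .$$
For $w^+=w-\eta g$ with $\eta\ge0$, it follows that
$$Q(w^+)\ge Q(w)-2\mu\eta+\eta^2\ge Q(w)-\mu^2 .$$

*Projection does not help.* Let $w'$ be the projection of $w^+$ onto $K$, and suppose $Q(w')<2$. Then $w^+-w'=(-b,b')$ with $|b'|\le b$. Since $|g_1|\le|g_2|/5$,
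$$b-1\le|x^+-x|\le|y^+-y|/5\le(b+2)/5,$$
so $b\le2$. Therefore $Q(w')-Q(w^+)\ge b-b(2+b)/24\ge0$.

Whether or not $Q(w')=2$, we get $Q(w')\ge Q(w)-\mu^2$. So $Q(w_t)\ge2-1/64$ for all $t\le T$, which forces $x_t\ge1.9$. Convex combinations inherit this bound, and their error is at least $0.9\mu\ge1/(10\sqrt T)$. $\square$

## B PROOFS OF RESULTS IN SECTION 4.2

Write $\pi=\pi_n$, let $\varphi$ be the standard Gaussian density, and put $\Pi=\pi\otimes\varphi$. Let $\mathsf M$ and $\mathsf K$ denote the actions of a move and a kick on laws of $(w,v)$.

Call a law $p$ *regular* if $H(p\|\Pi)<\infty$. For a regular law, $\|v\|^2$ and $\log p$ are integrable. A move preserves $\mathrm{Unif}(K)\otimes\varphi$, and $|\log(\pi/\mathrm{Unif}(K))|\le nGD$. Data processing therefore gives the crude bound
$$H(\mathsf Mp\|\Pi)\le H(p\|\Pi)+2nGD. \tag{2}$$

We also use the following identity. If $S\sim p$ and $E\sim\mathrm{Exp}(1)$ are independent, and $\Phi$ is nonnegative or $\mathsf Mp$-integrable, then Fubini's theorem gives
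$$\mathbb E\int_0^E\Phi(\Theta_{ht}S)\,dt=\int_0^\infty e^{-t}\,\mathbb E\Phi(\Theta_{ht}S)\,dt=\mathbb E_{\mathsf Mp}\Phi. \tag{3}$$

For a kick from $(w,v)$ with gradient $g$, define
$$v'=v-acg,\qquad r(t)=1-c\langle g,v-tcg\rangle,\qquad\delta(r)=\psi(r)-r,\qquad R=\int_0^a\delta(r(t))\,dt .$$

**Lemma 7.** *Condition on $(w,v,g)$. Then $\mathbb Ea\le k$ and $\mathbb E\|v'\|^2\le\|v\|^2+2$. The density of $a$ is*
$$\psi(1-c\langle g,v'\rangle)\,e^{-a-R}\,\varphi(v')/\varphi(v). \tag{4}$$
*Moreover, $\delta(r(0))-\mathbb ER\le e^{-\ell}/8$.*

*Proof.* The first claim holds because $\psi\ge1/k$. The cumulative hazard at $a$ is a standard exponential variable, and it equals
$$\int_0^a\psi(r(t))\,dt=a+\tfrac12\big(\|v'\|^2-\|v\|^2\big)+R .$$
Since $\delta>0$, this gives the second claim. It also gives (4).

For the last claim, note that $\delta(r)=(-r)_++e^{-kr_+}/k$ is decreasing and that $\log\delta$ is $k$-Lipschitz. If $r(0)\ge1/8$, then $\delta(r(0))\le e^{-\ell}/k\le e^{-\ell}/8$, and we are done.

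Suppose $r(0)<1/8$. The slope of $r$ is $c^2\|g\|^2\le1/(8k)\le1/64$. For $t\le2$ we therefore have
$$\psi(r(t))\le\tfrac18+\tfrac1{32}+\tfrac18\le\tfrac38,\qquad\delta(r(t))\ge e^{-t/8}\delta(r(0)).$$
Consequently
$$\mathbb ER=\int_0^\infty\Pr(a>t)\,\delta(r(t))\,dt\ge\delta(r(0))\int_0^2e^{-t/2}dt\ge\delta(r(0)).\qquad\square$$

Let $P_w$ be the law of the oracle's answer at $w$, and define
$$\omega(w,v)=\mathbb E_{g\sim P_w}\psi(1-c\langle g,v\rangle).$$
Then $1/k\le\omega\le2+\|v\|$. The next two lemmas show that a kick tilts the reference measure by $\omega$, and that a move removes such a tilt.

**Lemma 8.** *Kick a state $(w,v)\sim q$, where $q$ is regular. For any measurable $\beta=\beta(w,g)\in[1/2,3/2]$,*
$$H(\mathsf Kq\|\omega\Pi)\le H(q\|\Pi)-\mathbb ER+\mathbb E\big[(\beta-1)a-\log\beta\big].$$

*Proof.* For fixed $(w,g,a)$, the map $v\mapsto v'$ is a translation. With respect to $dw\,P_w(dg)\,dv'\,da$, the law of $(w,g,v',a)$ thus has density $q(w,v)$ times (4). Compare it with the finite measure whose density is
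$$\Pi(w,v')\,\psi(1-c\langle g,v'\rangle)\,\beta e^{-\beta a}.$$
The logarithm of the ratio of the two densities is
$$\log\frac{q(w,v)}{\Pi(w,v)}-R+(\beta-1)a-\log\beta .$$
All terms are integrable, by Lemma 7 and $0\le R\le a\,\delta(r(0))$. The $(w,v')$-marginals of the two measures are $\mathsf Kq$ and $\omega\Pi$. Data processing finishes the proof. $\square$

**Lemma 9.** *Let $p$ be regular, let $q=\mathsf Mp$, and let $\Omega$ be measurable with $1/k\le\Omega(w,v)\le2+\|v\|$. Then*
$$H(q\|\Pi)\le H(p\|\Omega\Pi)+\mathbb E_q\big[\Omega-1+hn\langle\nabla f(w),v\rangle\big].$$

*Proof.* Let $S\sim p$ and $S'=\Theta_{hE}S$. The flow preserves volume, so $(S',E)$ has density $p(\Theta_{-ht}z)e^{-t}$ at $(z,t)$. Another probability density on the same space is
$$q(z)\,\Omega(\Theta_{-ht}z)\exp\Big(-\int_0^t\Omega(\Theta_{-ht'}z)\,dt'\Big).$$
The relative entropy of the first with respect to the second is nonnegative. Since $q$ is regular by (2), we may rearrange this to
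$$\mathbb E\log q(S')\le\mathbb E\log\frac{p(S)}{\Omega(S)}+\mathbb E\int_0^E(\Omega-1)(\Theta_{ht}S)\,dt .$$
Along a move the speed is constant, and $f$ is convex and Lipschitz on each segment. Hence
$$\log\Pi(S)-\log\Pi(S')=\int_0^Ehn\,\langle\nabla f,v\rangle(\Theta_{ht}S)\,dt .$$
Add the expectation of this identity to the previous inequality and apply (3). $\square$

We need one result from optimal transport (Brenier, 1991; McCann, 1997, Theorem 4.4). Let $\nu$ and $\pi$ have densities on $K$. There is a convex function on $\mathbb R^d$, with all its subgradients in $K$, such that a measurable subgradient selection $\mathcal T$ pushes $\nu$ to $\pi$ and
$$\mathbb E_\nu\|w-\mathcal T(w)\|^2=W_2^2(\nu,\pi).$$
The map $\mathcal T$ is differentiable almost everywhere, with symmetric derivative $A(w)\succeq0$, and
$$\nu(w)=\pi(\mathcal T(w))\det A(w)\quad\text{for $\nu$-almost every }w. \tag{5}$$

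*Proof of Theorem 2.* We obtain two inequalities for the law of the state at the stopping time, one from entropy and one from transport, and then combine them.

**Step 1: the stopped law.** Put $p_0=\nu_0\otimes\varphi$, $q_1=\mathsf Mp_0$ and $q_{j+1}=\mathsf M\mathsf Kq_j$. The state at the stopping time has law $q=\sum_{j\ge1}\gamma(1-\gamma)^{j-1}q_j$. Its position marginal is $\nu$, and
$$q=\mathsf Mp,\qquad p=\gamma p_0+(1-\gamma)\mathsf Kq. \tag{6}$$

Lemma 8 with $\beta=1$ shows that a kick raises $H(\cdot\|\Pi)$ by at most $\mathbb E\log(2+\|v'\|)$. After $j$ kicks, $\mathbb E\|v\|^2\le d+2j$. Together with (2), this shows that $H(q_j\|\Pi)$ grows at most polynomially in $j$. By convexity $q$ is regular, and hence so are $\mathsf Kq$ and $p$.

Write
$$H_0=H(\nu_0\|\pi),\qquad H_w=H(\nu\|\pi),\qquad H_v=\mathbb E_\nu H\big(q(\cdot\mid w)\|\varphi\big),\qquad W=W_2(\nu,\pi).$$
Then $H(q\|\Pi)=H_w+H_v$. Let $\mathcal T$ transport $\nu$ to $\pi$ as above. From now on, unmarked expectations refer to a kick from $(w,v)\sim q$, and we put $Z=\langle g,w-\mathcal T(w)\rangle$.

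**Step 2: entropy balance.** Let $\Omega=\gamma+(1-\gamma)\omega$. Since $hn=(1-\gamma)c$,
$$\Omega-1+hn\langle\nabla f,v\rangle=(1-\gamma)\,\mathbb E_{g\sim P_w}\delta(1-c\langle g,v\rangle).$$
Lemma 9, equation (6) and joint convexity of relative entropy give
$$H(q\|\Pi)\le\gamma H_0+(1-\gamma)\big[H(\mathsf Kq\|\omega\Pi)+\mathbb E\delta(r(0))\big].$$
Apply Lemma 8 and the last claim of Lemma 7. Then subtract $(1-\gamma)H(q\|\Pi)$ and multiply by $N$:
$$H_w+H_v\le H_0+\frac{Ne^{-\ell}}8+(N-1)\,\mathbb E\big[(\beta-1)a-\log\beta\big].$$

Choose $\beta=1+\lambda Z$ with $\lambda=\frac n{4(N-1)}\le\frac n{2N}$. The conditions on $N$ give $|\lambda Z|\le1/2$ and $\lambda V\le1$. In particular, $-\log\beta\le-\lambda Z+\lambda^2Z^2$.

Put $\Delta=\mathbb E_\nu f-\mathbb E_\pi f$ and $\bar D=\mathbb E_\nu D_f(\mathcal T(w),w)\ge0$. Unbiasedness and Assumption 1 give
$$\mathbb EZ=\Delta+\bar D,\qquad\mathbb EZ^2\le V\bar D+\tau^2W^2 .$$
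The Bregman term thus absorbs the noise: $-\mathbb EZ+\lambda\mathbb EZ^2\le-\Delta+\lambda\tau^2W^2$. We obtain
$$H_w+H_v\le H_0+\frac{Ne^{-\ell}}8+\frac{n^2\tau^2}{8N}W^2+\frac n4\big(\mathbb E[aZ]-\Delta\big). \tag{7}$$

**Step 3: transport balance.** Let $Y(w,v)=\langle v,w-\mathcal T(w)\rangle$, so that $|Y|\le D\|v\|$. We bound the change of $Y$ during a move.

On a straight segment, $t\mapsto\langle v,\mathcal T(w+tv)\rangle$ is nondecreasing. Its increment is therefore at least the integral of its almost-everywhere derivative. That derivative is $v^\top Av$ wherever $\mathcal T$ is differentiable. By Fubini's theorem and volume preservation, this covers almost all times on $p$-almost every trajectory.

At a reflection with outer unit normal $e$, the function $Y$ jumps by $-2\langle v,e\rangle\langle e,w-\mathcal T(w)\rangle$, where $v$ is the incoming velocity. This jump is nonpositive because $\mathcal T(w)\in K$.

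Identity (3) now gives
$$\mathbb E_qY-\mathbb E_pY\le h\,\mathbb E_q\big[v^\top(I-A)v\big].$$
The initial velocity is centered and independent of the position, so $\mathbb E_{p_0}Y=0$. By (6), $\mathbb E_pY=(1-\gamma)(\mathbb E_qY-c\,\mathbb E[aZ])$. Substituting and dividing by $h$ yields
$$n\,\mathbb E[aZ]\le\mathbb E_q\big[v^\top(I-A)v\big]-\frac{\mathbb E_qY}{Nh}. \tag{8}$$

Let $\Sigma=\mathbb E_q[vv^\top\mid w]$. Because Gaussians maximize entropy under moment constraints, $2H(q(\cdot\mid w)\|\varphi)$ is at least each of
$$\operatorname{tr}\Sigma-d-\log\det\Sigma\qquad\text{and}\qquad\|\mathbb E_q[v\mid w]\|^2 .$$
The second bound and Cauchy–Schwarz give $|\mathbb E_qY|\le\sqrt{2H_v}\,W$.

Next, apply $x\ge1+\log x$ to the eigenvalues of $A^{1/2}\Sigma A^{1/2}$. This gives $\operatorname{tr}(A\Sigma)\ge d+\log\det A+\log\det\Sigma$. With the first bound, we get
$$\mathbb E_q\big[v^\top(I-A)v\big]\le2H_v-\mathbb E_\nu\log\det A .$$
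By (5), $\mathbb E_\nu\log\det A=\mathbb E_\nu\log\nu-\mathbb E_\pi\log\pi=H_w-n\Delta$. So (8) becomes
$$n\big(\mathbb E[aZ]-\Delta\big)\le2H_v-H_w+\frac{\sqrt{2H_v}\,W}{Nh}. \tag{9}$$

**Step 4: conclusion.** Substituting (9) into (7) gives
$$\frac54H_w\le H_0+\frac{Ne^{-\ell}}8+\frac{n^2\tau^2}{8N}W^2-\frac{H_v}2+\frac{\sqrt{2H_v}\,W}{4Nh}.$$
The last two terms sum to at most $W^2/(16N^2h^2)$. Since $h\ge1/(16nG\sqrt\ell)$, this is at most $16n^2G^2\ell\,W^2/N^2$. $\square$

*Proof of Theorem 3.* Let $H_j$ be the divergence from $\pi_n$ after $j$ phases. Then $H_0\le nGD$. By (1) and the choice of $N$, the Wasserstein term in Theorem 2 is at most $(\frac1{32}+\frac1{16})H_{j+1}$. Hence
$$\tfrac98H_{j+1}\le H_j+\tfrac18Ne^{-\ell},\qquad\text{and so}\qquad H_J\le(8/9)^JnGD+Ne^{-\ell}.$$
The first term is at most $\epsilon/2$, since $8/9\le e^{-1/9}$. Using $\sqrt\ell\le e^{\ell/2}$, the second is at most $(M+32nGs)e^{-\ell/2}=\epsilon/2$. Each phase makes $N$ moves and $N-1$ queries in expectation. $\square$

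*Proof of Theorem 5.* Let $b=2/\sqrt n\le1/2$ and $f_\pm(w)=(w\mp b)^2/2$. The oracle returns $g=w-\xi$, where $\xi\in\{-1,1\}$ has mean $\pm b$. Both problems satisfy the stated assumptions.

The targets are the laws $\mathcal N(\pm b,1/n)$ conditioned on $[-1,1]$. They give the event $\{w>0\}$ probability at least $0.95$ and at most $0.05$, respectively. The two output laws are therefore at total variation distance at least $0.7$. By Pinsker's inequality, their KL divergence is at least $0.98$.

Each query contributes divergence $b\log\frac{1+b}{1-b}\le4b^2=16/n$. By the chain rule, the expected number of queries under $f_+$ is at least $0.98n/16\ge n/17$. $\square$

## C PROOFS OF RESULTS IN SECTION 5

*Proof of Theorem 6.* Assume $f^*=0$, and let $\mathcal Z(n)=\int_Ke^{-nf}$. Shrinking $K$ by one half towards a minimizer and using convexity gives $\mathcal Z(n)\ge2^{-d}\mathcal Z(n/2)$. Equivalently, $\mathbb E_{\pi_n}e^{nf/2}\le2^d$. The Donsker–Varadhan inequality then gives, for every $\nu$,
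$$n\,\mathbb E_\nu f\le2H(\nu\|\pi_n)+2d\log2. \tag{10}$$
Since $\mathcal Z$ is nonincreasing, it follows that
$$H(\nu\|\pi_{1.02n})\le H(\nu\|\pi_n)+0.02\,n\,\mathbb E_\nu f\le1.04\,H(\nu\|\pi_n)+d. \tag{11}$$

*The divergence stays of order $d$.* Let $\nu_m$ be the law at the start of stage $m$, and let $H_m=H(\nu_m\|\pi_{n_m})$. Then $H_0\le n_0GD\le1$. Let $\tilde\nu_m$ be the output law of the unconditioned phase, and let $\tilde H_m=H(\tilde\nu_m\|\pi_{n_m})$.

Whichever term attains the minimum in $s_m$, we have $W_2^2(\tilde\nu_m,\pi_{n_m})\le s_m^2(2\tilde H_m+d)$. Also $N_m\le35n_mB\sqrt{\ell_m}$, so $N_me^{-\ell_m}\le1$. Theorem 2 gives
$$\tfrac54\tilde H_m\le H_m+\tfrac1{64}(2\tilde H_m+d)+\tfrac18,\qquad\text{hence}\qquad\tilde H_m\le\tfrac89(H_m+d).$$

The law $\tilde\nu_m$ is a mixture of two laws, in which $\nu_{m+1}$ has weight at least $1-e^{-4}$. The divergence of such a mixture is at least the weighted average of the two divergences minus $\log2$. Thus
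$$H(\nu_{m+1}\|\pi_{n_m})\le\frac{\tilde H_m+1}{1-e^{-4}}.$$
With (11), this gives $H_{m+1}\le0.95H_m+4d$, so $H_m\le80d$ for all $m$. By (10), each of $\nu_m$, $\tilde\nu_m$ and $\nu_{m+1}$ has mean excess risk $O(d/n_m)$.

*A fixed step.* Let $t$ lie in stage $m$, and put $\gamma=1/N_m$. The waiting time and the number of moves are independent of each other and of the unstopped trajectory. The probability that step $t$ is the $j$-th move is therefore at most $\gamma(1-\gamma)^{j-1}$, which is the weight of that move in $\tilde\nu_m$.

If step $t$ is not a move, then $w_t$ is the first or the last position of the stage. So the law of $w_t$ is dominated by $\nu_m+\tilde\nu_m+\nu_{m+1}$, and
$$\mathbb Ef(w_t)\lesssim d/n_m .$$

*Counting steps.* We have $t\ge n_mB$, so $\ell_m\lesssim\log2t$. Both $n_i$ and $n_is_i$ grow by a factor of at least $\sqrt{1.02}$ per stage. Therefore
$$t\le5\sum_{i\le m}N_i\lesssim n_mB+n_mGs_m\sqrt{\log2t}.$$
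Using $s_m\le D/\sqrt d$ and $s_m\le(n_m\mu)^{-1/2}$ in turn gives
$$\frac1{n_m}\lesssim\frac Bt+\frac{GD}t\sqrt{\frac{\log2t}d}\qquad\text{and}\qquad\frac1{n_m}\lesssim\frac Bt+\frac{G^2\log2t}{\mu t^2}.$$
Multiplying by $d$ proves the theorem. $\square$
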